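\documentclass[11pt,tbtags,reqno]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\CC}{\mathcal C}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\def\P{{\mathbb P}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{THE SHARP WORST-CASE TERMINATION RATE\\ IN SEQUENTIAL ESTIMATION WITH CONTROL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Ekstr\"om and Karatzas showed that, in the sequential least-squares estimation of a Wiener drift with a sub-Gaussian prior and a superquadratic cost of control, observing at full rate is optimal and terminates fastest. We determine how fast this is in the worst case. If the full rate costs $c$ per unit of time, then (i) for {\it every} such prior, the termination time exceeds $t$ with probability at most $Ke^{-\lambda_*\sqrt c\,t}$, where $K$ is an absolute constant and $\lambda_*\approx1.9855$ is explicit; (ii) for a particular Bernoulli prior, {\it no} optimal policy brings this probability below $e^{-\lambda_*\sqrt c\,t}$; and (iii) the worst-case price of a {\it deadline} $T\ge c^{-1/2}$ has the exact order $\sqrt c\,e^{-\lambda_*\sqrt c\,T}$. We also find the exponent for each prior with sufficiently light tails, and the worst-case exponent for full-rate observation under a one-sided criterion.
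\end{abstract}

\section{Introduction and Summary}
\label{sec1}

An experimenter who stops at her own discretion saves time on average, but cannot say in advance when she will be done. Suppose that she insists on an optimal policy, and is asked for a guarantee on the duration of her experiment. {\it What is the best guarantee that holds whatever her prior beliefs, and which beliefs keep her observing the longest?}

We answer this question in the model of \textsc{Ekstr\"om \& Karatzas} \cite{EK}. A random variable $X$ with a sub-Gaussian prior distribution $\mu$ is observed through
\begin{equation}
\label{1.1}
Y(t)=X\int_0^tu(s)\,\ud s+W(t),\qquad 0\le t<\infty,
\end{equation}
where $W(\cdot)$ is an independent Wiener process. A rate $u(\cdot)$ with values in $(0,1]$ and a stopping time $\tau$ are chosen so as to minimize
\begin{equation}
\label{1.2}
\E\Big[\big(X-\widehat X(\tau)\big)^2+\int_0^\tau h\big(u(t)\big)\,\ud t\Big].
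\end{equation}
Here $\widehat X(\cdot)$ is the posterior mean, and the cost is superquadratic: $h(u)\ge cu^2$ with $c:=h(1)>0$. According to \cite{EK}, the ``full-bang'' control $u(\cdot)\equiv1$ is optimal, and its smallest optimal stopping time $\tau^*$ is stochastically dominated by the termination time of any other optimal pair. That comparison does not say how large $\tau^*$ is.

We shall show that, with
\begin{equation}
\label{1.3}
\Gamma(\vartheta):=\vartheta\coth\vartheta+\cosh^2\vartheta,\qquad
\lambda_*:=\min_{\vartheta>0}\sqrt{\frac{\Gamma(\vartheta)}8}\,\Big(1+\frac{\pi^2}{4\vartheta^2}\Big)\approx1.9855
\end{equation}
and with an absolute constant $K$, we have
\begin{equation}
\label{1.4}
e^{-\lambda_*\sqrt c\,t}\,\le\,\sup_\mu\,\P_\mu(\tau^*>t)\,\le\,K\,e^{-\lambda_*\sqrt c\,t},\qquad 0\le t<\infty.
\end{equation}
The lower bound comes from the symmetric \textsc{Bernoulli} prior on $\pm\beta_*c^{1/4}$, with $\beta_*\approx1.355$. Thus {\it this prior is stochastically the slowest of all, up to a fixed delay} $(\log K)/(\lambda_*\sqrt c)$.

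\subsection{Preview}

Sections \ref{sec2} and \ref{sec3} set up the model and collect the filtering and stopping theory that we need. In section \ref{sec4} we bound the tail of $\tau^*$ in terms of \textsc{Dirichlet} eigenvalues. Take $c=1$, and let $\Psi(t,x)$ be the posterior variance at time $t$ when the posterior mean is $x$. The argument rests on two relations,
\[
\int_U\frac{\ud x}{\Psi^2(t,x)}\le|U|\qquad\text{and}\qquad
\frac{\partial}{\partial t}\Big(\frac1\Psi\Big)=1+\frac12\,\frac{\partial^2\Psi}{\partial x^2}\ge0,
\]
where $U$ is any relatively compact component of the continuation set at time $t$. For a two-point prior $\Psi(t,\cdot)$ is a parabola with second derivative $-2$, and for such parabolas the first relation forces the eigenvalue to be at least $\lambda_*$. The second relation shows that the deviation of $\Psi$ from such a parabola is a time derivative. Its total effect therefore stays bounded, and this is why only a constant factor is lost in \eqref{1.4}.

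Section \ref{sec5} contains \eqref{1.4} (Theorem \ref{thm1}) and three further results. Even with the control at one's disposal, a deadline $T\ge c^{-1/2}$ raises the minimal cost by an amount of exact order $\sqrt c\,e^{-\lambda_*\sqrt c\,T}$ in the worst case (Theorem \ref{thm2}). For a given prior with $\int e^{2b^2/\sqrt c}\mu(\ud b)<\infty$, the exponent is an explicit function of the widths of those gaps in the support which the posterior mean can reach (Theorem \ref{thm3}). Finally, under full-rate observation, two-point priors determine the worst-case exponent for every continuous loss that vanishes at the origin and grows at most quadratically (Theorem \ref{thm4}). This last result concerns the exponent only; it does not exclude a subexponential factor.

In section \ref{sec6} we treat the one-sided criterion $\E(X-\widehat X(\tau))^+$, whose study is proposed in \cite[\S1.2]{EK}. Its worst-case exponent is $\lambda_+c^{2/3}$, with an explicit $\lambda_+\approx3.783$. We also construct a prior of full support which attains the exponent $\lambda_*$ along a sequence of times.

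\subsection{Related Work}

The closest works are \cite{EK} and its predecessor without control, by \textsc{Ekstr\"om, Karatzas \& Vaicenavicius} \cite{EKV}. They solve the \textsc{Gauss} and \textsc{Bernoulli} cases, and \cite{EKV} shows that the continuation region contracts in time. The equation for $\Psi$ is taken from these papers; the monotonicity of $\Psi$ is due to \textsc{Ekstr\"om \& Vaicenavicius} \cite{EV2}. Corollary 5.3 of \cite{EKV} compares continuation regions with those of \textsc{Bernoulli} priors, under conditions on the support. Such comparisons do not order termination times, because a larger variance both widens the region and speeds up the diffusion inside it. The idea that gaps in the support govern long-time behavior appears, for sequential testing, in \cite{EV1}.

Exponential bounds for sample sizes go back to \textsc{Stein} \cite{S}, and \textsc{Berk, Brown \& Cohen} \cite{BBC} obtain them for \textsc{Bayes} tests. \textsc{Ray} \cite{R} gives conditions under which a \textsc{Bayes} procedure has bounded sample size. For two-point priors the termination time is an exit time whose law is classical (\textsc{Darling \& Siegert} \cite{DS}); see \textsc{Campbell, Gaitsgori \& Groenewald} \cite{CGG} for the two-point problem with control and general losses.

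In the present problem, {\it some} uniform exponential bound is easy to get. Observing for $c^{-1/2}$ units of time costs at most $2\sqrt c$ in total, so $\E\tau^*\le2/\sqrt c$ for every prior, and the \textsc{Markov} property allows one to iterate. We know of no earlier result which identifies the best exponent or an extremal prior.

\section{The Model}
\label{sec2}

Let $\M$ be the class of probability measures $\mu$ on $\R$ such that $\int e^{\alpha b^2}\mu(\ud b)<\infty$ for some $\alpha>0$. This is the class of \cite{EK}, except that we admit point masses, for which $\tau^*=0$. We use the weak formulation of \eqref{1.1} given in \cite[\S2]{EK}. Stopping times refer to the right-continuous filtration $(\F(t))$ generated by $Y(\cdot)$. Controls are progressively measurable for this filtration, take values in $(0,1]$, and satisfy $\varlimsup_{t\to\infty}t^{-1}\int_0^tu(s)\,\ud s>0$. We write $\P^u_\mu$ for the probability measure corresponding to $\mu$ and $u(\cdot)$, and $\P_\mu$ when $u(\cdot)\equiv1$.

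\subsection{The Problem}

The function $h:(0,1]\to(0,\infty)$ is continuous and non-decreasing, with $h(u)\ge cu^2$ and $c=h(1)$. Let $R(\mu)$ be the infimum of \eqref{1.2} over all pairs $(\tau,u(\cdot))$, and $R_T(\mu)$ the infimum over pairs with $\tau\le T$.

Replacing $X$ by $c^{-1/4}X$ and $Y(t)$ by $c^{1/4}Y(t/\sqrt c)$ multiplies times by $\sqrt c$, divides the total cost by $\sqrt c$, and turns $h$ into $h/c$. {\it We therefore take $c=1$ from now on,} except where $c$ is displayed.

\subsection{Other Criteria}
\label{sec2.2}

By a {\it loss} we mean a continuous function $\ell:\R\to[0,\infty)$ with $\ell(0)=0$ and $\sup_z\ell(z)/(1+z^2)<\infty$. For a general loss we observe at full rate, and set
\[
C_\mu(\tau):=\E_\mu\big[\ell\big(X-\widehat X(\tau)\big)+\tau\big],\qquad R^\ell(\mu):=\inf_\tau C_\mu(\tau).
\]
When $\ell(z)=z^2$ we have $R^\ell=R$, by \cite{EK}. Unless a loss $\ell$ is mentioned, the criterion is least-squares.

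\section{Filtering and Stopping}
\label{sec3}

We begin with the known facts that will be used. Numbered references to \cite{EKV} follow its arXiv version. The symbols $\partial$ and $\D$ stand for temporal and spatial derivatives. The prior $\mu\in\M$ has mean $m$ and is not a point mass, and $\I$ is the interior of the convex hull of its support.

\medskip\noindent
{\bf (a) Filtering} (\cite[\S3]{EK}, \cite[\S2]{EKV}). Put
\[
F(t,y):=\int e^{by-b^2t/2}\mu(\ud b),\qquad \mu_{t,y}(\ud b):=\frac{e^{by-b^2t/2}}{F(t,y)}\,\mu(\ud b),
\]
and let $G(t,y)$ and $H(t,y)=\D G(t,y)$ be the mean and variance of $\mu_{t,y}$. Under $\P_\mu$ the posterior at time $t$ is $\mu_{t,Y(t)}$, and the law of $Y(\cdot)$ on $[0,t]$ has density $F(t,Y(t))$ with respect to \textsc{Wiener} measure $\W$. The map $G(t,\cdot):\R\to\I$ is an increasing bijection. The function defined by $\Psi(t,G(t,y)):=H(t,y)$ is smooth and positive, and
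\begin{equation}
\label{3.1}
\ud\widehat X(t)=\Psi\big(t,\widehat X(t)\big)\,\ud N(t),\qquad
\partial\Big(\frac1\Psi\Big)=1+\frac12\,\D^2\Psi\ge0
\end{equation}
for a Brownian motion $N(\cdot)$. Each $\mu\in\M$ is a posterior, at a positive time, of another element of $\M$. Hence $t=0$ may be treated as an interior time.

\medskip\noindent
{\bf (b) Stopping} (\cite[\S3, Corollary 5.2, Lemma 5.4]{EKV}). The gain from continuing, defined by $w(t,G(t,y)):=H(t,y)-R(\mu_{t,y})$, satisfies
\[
w(t,x)=\sup_\tau\,\E\Big[\int_t^{t+\tau}\big(\Psi^2(s,\widehat X(s))-1\big)\,\ud s\ \Big|\ \widehat X(t)=x\Big]\in\big[0,\Psi(t,x)\big]
\]
and is non-increasing in $t$. The sets $\CC_t:=\{x\in\I:w(t,x)>0\}$ therefore decrease. They contain $\{x:\Psi(t,x)>1\}$, and the smallest optimal stopping time is $\tau^*=\inf\{t\ge0:\widehat X(t)\notin\CC_t\}$.

\medskip\noindent
{\bf (c) Two-point priors and gaps} (\cite[\S4, Corollary 5.3(ii)]{EKV}). If $\mu$ is carried by $\{\pm\beta\}$, then $\Psi(t,x)=\psi(x):=\beta^2-x^2$. For $\beta\le1$ we have $\tau^*=0$. For $\beta>1$ we have $\CC_t=(-a,a)$, where $a\in(0,\beta)$ solves $\int_0^a\psi^{-2}(x)\,\ud x=a$, and $\psi(a)<1$. In this case $w$ is a $C^1$ function of $x$ alone, with $\frac12w''=\psi^{-2}-1$ on $(-a,a)$.

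A {\it gap} of a general prior is a bounded component $(z-\beta,z+\beta)$ of the complement of its support. If its half-width $\beta$ exceeds 1, then its {\it core} $(z-a,z+a)$ lies in $\CC_t$ for every $t$.

\medskip\noindent
{\bf (d) Control} (\cite[\S1.1, \S\S3--5]{EK}). The pair $(\tau^*,1)$ is optimal, and every optimal pair satisfies $\P^u_\mu(\tau>t)\ge\P_\mu(\tau^*>t)$. For an arbitrary pair, let $Q(\cdot)$ be the posterior mean read on the clock $\int_0^\cdot u^2(s)\,\ud s$. It solves the stochastic equation in \eqref{3.1}, in a filtration for which $\rho:=\int_0^\tau u^2(s)\,\ud s\le\tau$ is a stopping time. The cost of the pair is at least $\E[\Psi(\rho,Q(\rho))+\rho]$.

\medskip\noindent
{\bf (e) General theory} (\cite{ElK}, \cite{PS}). For any loss, the value process $Z(t):=R^\ell(\mu_{t,Y(t)})+t$ is a submartingale. If $\tau$ is optimal then, given $\F(s)$ and on $\{\tau>s\}$, the remaining time $\tau-s$ is almost surely optimal for the prior $\mu_{s,Y(s)}$. For priors carried by at most two points, where the posterior expected loss is a bounded continuous process, we shall also use the following fact. If $B(\cdot)$ is the increasing part in the \textsc{Doob--Meyer} decomposition of $Z(\cdot)$, then $\inf\{t:B(t)>0\}$ is the largest optimal stopping time.

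\subsection{Dependence on the Prior}

Comparison of the posterior mean with the estimator $(Y(s+t)-Y(s))/t$ gives, for every prior,
\begin{equation}
\label{3.2}
\E_\mu\big[(X-\widehat X(s+t))^2\,\big|\,\F(s)\big]\le1/t.
\end{equation}
For each $\eta>0$, a loss satisfies $\ell(z)\le\eta+K_\eta z^2$ with a suitable $K_\eta$. Therefore
\begin{equation}
\label{3.3}
C_\mu(\tau\wedge S)-C_\mu(\tau)\,\le\,\sup_{\nu\in\M}\E_\nu\,\ell\big(X-\widehat X(S)\big)\longrightarrow0\qquad\text{as }S\to\infty.
\end{equation}
We say that $\nu^n\to\nu$ {\it in} $\M$ if the convergence holds weakly and $\sup_n\int e^{\alpha b^2}\nu^n(\ud b)<\infty$ for some $\alpha>0$. Stopping times are regarded as functionals of the path $Y(\cdot)$.

\begin{proposition}
\label{prop3.1}
Let $\nu^n\to\nu$ in $\M$, and fix a loss $\ell$ and $S<\infty$. Then $\P_{\nu^n}\to\P_\nu$ in total variation on $\F(S)$, and
\[
\sup_{\tau\le S}\big|C_{\nu^n}(\tau)-C_\nu(\tau)\big|\to0,\qquad R^\ell(\nu^n)\to R^\ell(\nu).
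\]
\end{proposition}

\begin{proof}
The first claim follows from (a) and the \textsc{Scheff\'e} lemma. For $\tau\le S$ we have $C_\nu(\tau)=\E^\W\Phi_\nu(\tau,Y(\tau))$, where
\[
\Phi_\nu(t,y):=\int\big(\ell(b-G_\nu(t,y))+t\big)\,e^{by-b^2t/2}\,\nu(\ud b).
\]
The functions $\Phi_{\nu^n}$ converge to $\Phi_\nu$ locally uniformly on $[0,S]\times\R$. A variance is at most a second moment, and
\[
(1+b^2)\,e^{by-b^2t/2}\le K_\alpha\,e^{\alpha b^2}e^{y^2/(2(t+\alpha))}.
\]
So all these functions are bounded by a fixed multiple of $e^{y^2/(2(t+\alpha))}$. Under $\W$, the process $(t+\alpha)^{-1/2}e^{Y^2(t)/(2(t+\alpha))}$ is a martingale, bounded in $L^p$ on $[0,S]$ for $1<p<1+\alpha/S$. By the \textsc{Doob} inequality and dominated convergence, $\E^\W\sup_{t\le S}|\Phi_{\nu^n}-\Phi_\nu|(t,Y(t))\to0$. This gives the second claim, and \eqref{3.3} then gives the third.
\end{proof}

In particular, $w$ is continuous. The usual argument with a \textsc{Dirichlet} problem on small rectangles \cite[\S7.1]{PS} shows that $w$ is of class $C^{1,2}$ on $\{w>0\}$, and solves $\partial w+\frac12\Psi^2\D^2w+\Psi^2=1$ there. Since $\partial w\le0$, we obtain
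\begin{equation}
\label{3.4}
\tfrac12\,\D^2w(t,x)\ge\Psi^{-2}(t,x)-1,\qquad x\in\CC_t,\quad t\ge0.
\end{equation}

\subsection{Tame Posteriors}

For $k\ge1$, call a probability measure $\nu$ {\it $k$-tame about} $z\in\R$ if
\[
\int e^{2(b-z)^2}\nu(\ud b)\le e^{2k^2}.
\]
Fix $s\ge0$ and put $z:=(Y(s+8)-Y(s))/8$. Then $z-X$ is centered Gaussian with variance $1/8$ and is independent of $\F(s)$, so $\E_\mu[e^{2(X-z)^2}\,|\,\F(s)]=\sqrt2$. The \textsc{Markov} inequality yields, for every prior,
\begin{equation}
\label{3.5}
\P_\mu\big(\text{the posterior at time $s+8$ is not $k$-tame about $z$}\ \big|\ \F(s)\big)\le q_k:=\sqrt2\,e^{-2k^2}.
\end{equation}

\subsection{The Variance at Large Times}

Define $\Psi_\infty(x):=\beta^2-(x-z)^2$ on each gap $(z-\beta,z+\beta)$, and $\Psi_\infty:=0$ on the rest of $\I$. This function is continuous.

\begin{proposition}
\label{prop3.2}
As $t\to\infty$, we have $\Psi(t,\cdot)\downarrow\Psi_\infty$ uniformly on compact subsets of $\I$.
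\end{proposition}

\begin{proof}
The measure $\mu_{t,t\zeta}$ is proportional to $e^{-t(b-\zeta)^2/2}\mu(\ud b)$. Suppose that $t_n\to\infty$ and $\zeta_n\to\zeta\in\R$. Then the integral of $1+b^2$ under $\mu_{t_n,t_n\zeta_n}$ tends to zero outside any neighborhood of the one or two support points nearest to $\zeta$. In particular, $G(t,tb)\to b$ for every $b$ in the support.

Fix $x\in\I$ and define $\zeta_t$ by $G(t,t\zeta_t)=x$. There are support points on both sides of $x$, so $\zeta_t$ stays bounded as $t\to\infty$. Along a subsequence of any sequence $t_n\to\infty$, the measures $\mu_{t,t\zeta_t}$ thus converge, with their first two moments, to a law with mean $x$. This law is carried by one support point or by the two endpoints of a gap, so its variance is $\Psi_\infty(x)$. The convergence is monotone by \eqref{3.1}, and locally uniform by the \textsc{Dini} theorem.
\end{proof}

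\section{Reformulation as an Eigenvalue Problem}
\label{sec4}

We first extract from optimality a constraint on the continuation intervals.

\begin{proposition}
\label{prop4.1}
If $U$ is a component of $\CC_t$ with compact closure in $\I$, then
\begin{equation}
\label{4.1}
\int_U\Psi^{-2}(t,x)\,\ud x\le|U|.
\end{equation}
\end{proposition}

\begin{proof}
The function $w(t,\cdot)$ is positive on $U=(p,q)$ and vanishes at its endpoints. Hence there are $p_n\downarrow p$ and $q_n\uparrow q$ with $\D w(t,p_n)>0>\D w(t,q_n)$. Integrate \eqref{3.4} over $(p_n,q_n)$ and let $n\to\infty$.
\end{proof}

If $m\notin\CC_0$, then $\tau^*=0$. Otherwise, let $J$ be the component of $\CC_0$ that contains $m$, and put $O_t:=\CC_t\cap J$. The open sets $O_t$ decrease, their components are components of $\CC_t$, and $\widehat X(t)\in O_t$ for $t<\tau^*$.

\begin{proposition}
\label{prop4.2}
Suppose that $\mu$ is $k$-tame about some point, and that $m\in\CC_0$. Then $J$ has compact closure in $\I$, and
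\begin{equation}
\label{4.2}
|J|\le4k,\qquad \eps_k:=\frac1{26k^2}\le\Psi(t,x)\le9k^2\quad\text{for }x\in O_t,\ t\ge0.
\end{equation}
\end{proposition}

\begin{proof}
The problem is invariant under translations of $X$, so let $\mu$ be tame about $0$. We omit the time argument $t=0$ from $F$, $G$ and $H$. The \textsc{Jensen} inequality gives $|m|\le k$ and $\log F(y)\ge my$. Applied under $\mu_{0,y}$, it also gives
\[
\int\big(2b^2-by+\log F(y)\big)\,\mu_{0,y}(\ud b)\le\log\int e^{2b^2}\mu(\ud b)\le2k^2.
\]
Thus $r:=(G^2(y)+H(y))^{1/2}$ satisfies $2r^2\le2k^2+|y|(r+k)$, that is,
\begin{equation}
\label{4.3}
G^2(y)+H(y)\le\big(k+|y|/2\big)^2.
\end{equation}

Let $(y_-,y_+)\ni0$ be the preimage of $J$ under $G$. On this interval put $\omega(y):=w(0,G(y))$ and $g(y):=\D w(0,G(y))$. By \eqref{3.4},
\[
g'\ge2\,(1/H-H)\ge4\,(1-H),
\]
so $g(y)\ge g(0)+4(y-G(y)+m)$ for $0\le y<y_+$. If $y_+=\infty$, then $g\to\infty$ by \eqref{4.3}. For large $y$ we then have $\omega'=gH\ge H\ge\omega>0$, whence $G'=H\ge\omega\to\infty$. This contradicts \eqref{4.3}. So $y_+$ is finite, and by reflection so is $y_-$.

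Now \eqref{4.1}, the \textsc{Cauchy--Schwarz} inequality and \eqref{4.3} give
\[
y_+-y_-=\int_J\frac{\ud x}{\Psi(0,x)}\le|J|=G(y_+)-G(y_-)\le2k+\frac{y_+-y_-}2.
\]
Hence $y_+-y_-\le4k$ and $|J|\le4k$. By \eqref{4.3}, we get $\Psi(t,\cdot)\le\Psi(0,\cdot)\le9k^2$ on $\overline J$.

Finally, let $x$ belong to a component $U$ of $O_t$. By reflection we may assume $x+|U|/2\in\overline U$. The function $s\mapsto\Psi(t,x+s|U|/2)+s^2|U|^2/4$ is convex on $[0,1]$ by \eqref{3.1}, and is at most $13k^2$ at $s=1$. Therefore \eqref{4.1} implies
\[
|U|\ge\frac{|U|}2\int_0^1\frac{\ud s}{\big((1-s)\Psi(t,x)+13k^2s\big)^2}=\frac{|U|}{26k^2\,\Psi(t,x)}\,.\qedhere
\]
\end{proof}

\subsection{An Energy Estimate}

For a bounded open interval $U$ and a positive continuous function $f$ on $\overline U$, let
\[
\Lambda(U,f):=\inf_{0\ne g\in H_0^1(U)}\frac{\frac12\int_U(g')^2\,\ud x}{\int_Ug^2f^{-2}\,\ud x}
\]
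be the principal \textsc{Dirichlet} eigenvalue of $-\frac12f^2\D^2$. It decreases with $U$, increases with $f$, and is homogeneous of degree two in $f$.

\begin{proposition}
\label{prop4.3}
Suppose that $J$ has compact closure in $\I$. Let $\gamma(\cdot)\ge0$ be bounded and measurable, with $\Lambda(U,\Psi(t,\cdot))\ge\gamma(t)$ for every $t>0$ and every component $U$ of $O_t$. Then
\[
\P_\mu(\tau^*>T)\le|J|\,\exp\Big(-\int_1^T\gamma(t)\,\ud t\Big),\qquad T>1.
\]
\end{proposition}

\begin{proof}
We freeze the domain over short time intervals, so that no regularity of the free boundary is needed. Let $\Delta:=(T-1)/n<1$ and $t_i:=1+i\Delta$. Put $f_n:=\mathbf 1_{O_T}$. For $i<n$, let $f_i(x)$ be the expectation of $f_{i+1}(\widehat X(t_{i+1}))$ for the diffusion started at $(t_i,x)$ and killed on leaving $O_{t_i}$; thus $f_i=0$ off $O_{t_i}$. Since the sets $O_t$ decrease,
\[
\P_\mu(\tau^*>T)\le\E_\mu f_0\big(\widehat X(1)\big).
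\]
Write $\|f\|_t^2:=\int_Jf^2(x)\Psi^{-2}(t,x)\,\ud x$. By \eqref{4.1}, we have $\|f_n\|_T^2\le|J|$.

Let $U$ be a component of $O_{t_i}$ and $t\in[t_i,t_{i+1}]$. Then $U$ lies in a component of $O_{t-\Delta}$, so
\[
\Lambda\big(U,\Psi(t,\cdot)\big)\ge r_\Delta\,\gamma(t-\Delta),\qquad
r_\Delta:=\min_{(s,x)\in[1,T]\times\overline J}\frac{\Psi^2(s,x)}{\Psi^2(s-\Delta,x)}\,.
\]
Let $g$ solve $\partial g+\frac12\Psi^2\D^2g=0$ on $[t_i,t_{i+1}]\times\overline U$, with zero lateral values and terminal values in $C_c^\infty(U)$. This solution is smooth. Because $\partial(\Psi^{-2})\ge0$, integration by parts gives
\[
\frac{\ud}{\ud t}\int_U\frac{g^2}{\Psi^2}\,\ud x\ \ge\ -\int_Ug\,\D^2g\,\ud x\ =\ \int_U(\D g)^2\,\ud x\ \ge\ 2r_\Delta\,\gamma(t-\Delta)\int_U\frac{g^2}{\Psi^2}\,\ud x.
\]
The integrated form of this inequality extends to bounded measurable terminal values by bounded a.e.\ approximation, since $\widehat X(t_{i+1})$ has a density. Summing over $U$ and iterating over $i$, we get
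\[
\|f_0\|_1\le|J|^{1/2}\exp\Big(-r_\Delta\int_{1-\Delta}^{T-\Delta}\gamma(t)\,\ud t\Big).
\]
The density of $Y(1)=X+W(1)$ is less than 1, so that of $\widehat X(1)$ is less than $1/\Psi(1,\cdot)$. The \textsc{Cauchy--Schwarz} inequality gives $\E_\mu f_0(\widehat X(1))\le|J|^{1/2}\|f_0\|_1$. It remains to let $n\to\infty$, so that $r_\Delta\to1$.
\end{proof}

\subsection{Parabolas}

The function $\Gamma$ of \eqref{1.3} increases strictly from 2 to $\infty$. For $\beta>1$, define $\vartheta(\beta)$ and $\lambda(\beta)$ by
\begin{equation}
\label{4.4}
\Gamma\big(\vartheta(\beta)\big)=2\beta^4,\qquad \lambda(\beta):=\frac{\beta^2}2\Big(1+\frac{\pi^2}{4\vartheta^2(\beta)}\Big),
\end{equation}
and put $\lambda(\beta):=\infty$ for $\beta\le1$. The map $\lambda:(0,\infty)\to(0,\infty]$ is continuous and tends to infinity with $\beta$. Its minimum is the number $\lambda_*$ of \eqref{1.3}, and we fix a minimizer $\beta_*$. The decimal values quoted in this paper are not used in the proofs.

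\begin{proposition}
\label{prop4.4}
Let $\psi(x)=\beta^2-(x-z)^2$ be positive on $\overline U$, and suppose that $\kappa^4\int_U\psi^{-2}\,\ud x\le|U|$ for some $\kappa>0$. Then $\beta>\kappa$, and $\Lambda(U,\psi)\ge\kappa^2\lambda(\beta/\kappa)$.
\end{proposition}

\begin{proof}
Substitute $x=z+\beta\tanh\theta$, so that $U$ becomes an interval $(\theta_0-d,\theta_0+d)$. The hypothesis reads
\[
\int_{\theta_0-d}^{\theta_0+d}\Big(\cosh^2\theta-\frac{(\beta/\kappa)^4}{\cosh^2\theta}\Big)\,\ud\theta\le0.
\]
The integrand is even and increases with $|\theta|$, so the same inequality holds with $\theta_0=0$. Evaluating that integral gives $\Gamma(d)\le2(\beta/\kappa)^4$. Hence $\beta>\kappa$ and $d\le\vartheta(\beta/\kappa)$.

In the new variable, $\frac12\psi^2\D^2$ maps $f(\theta)/\cosh\theta$ to $\frac12\beta^2(f''-f)(\theta)/\cosh\theta$. The choice $f(\theta)=\cos(\pi(\theta-\theta_0)/(2d))$ gives a positive \textsc{Dirichlet} eigenfunction. Thus $\Lambda(U,\psi)=\frac12\beta^2(1+\pi^2/(4d^2))$, and the claim follows.
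\end{proof}

The same substitution shows that the threshold in (c) is $a=\beta\tanh\vartheta(\beta)$. On the core $(z-a,z+a)$, the function
\begin{equation}
\label{4.5}
\phi(z+\beta\tanh\theta):=\frac{\cos\big(\pi\theta/(2\vartheta(\beta))\big)}{\cosh\theta}
\qquad\text{satisfies}\qquad \tfrac12\psi^2\phi''=-\lambda(\beta)\,\phi,\quad 0<\phi\le\phi(z)=1,
\end{equation}
and it vanishes at $z\pm a$.

\section{Results}
\label{sec5}

Let $\mu_*$ be the prior that gives mass $1/2$ to each of the points $\pm\beta_*c^{1/4}$.

\subsection{The Slowest Prior}

\begin{theorem}
\label{thm1}
Consider the criterion \eqref{1.2}, with a superquadratic cost of control.

(i) For the prior $\mu_*$, every optimal pair $(\tau,u(\cdot))$ satisfies $\P^u_{\mu_*}(\tau>t)\ge e^{-\lambda_*\sqrt c\,t}$ for all $t\ge0$.

(ii) There is an absolute constant $K$ such that $\P_\mu(\tau^*>t)\le Ke^{-\lambda_*\sqrt c\,t}$ for all $\mu\in\M$ and $t\ge0$.
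\end{theorem}

\begin{proof}
(i) By \eqref{4.5}, the process $e^{\lambda_*t}\phi(\widehat X(t))$ stopped at $\tau^*$ is a $\P_{\mu_*}$-martingale. It starts at 1 and vanishes at $\tau^*$. So $1\le e^{\lambda_*t}\,\P_{\mu_*}(\tau^*>t)$, and (d) applies.

\smallskip\noindent
(ii) Suppose first that $\mu$ is $k$-tame and $m\in\CC_0$. Set
\[
\delta(t):=\int_{O_t}\Big(1+\frac12\D^2\Psi(t,x)\Big)\ud x=\int_{O_t}\partial\Big(\frac1\Psi\Big)(t,x)\,\ud x\ge0.
\]
For $x\in J$, the set $\{t:x\in O_t\}$ is an interval starting at 0, and $1/\Psi(t,x)\le1/\eps_k$ on it. By the \textsc{Tonelli} theorem and \eqref{4.2},
\begin{equation}
\label{5.1}
\int_0^\infty\delta(t)\,\ud t\le\frac{|J|}{\eps_k}\le D_k:=104\,k^3.
\end{equation}

Let $U$ be a component of $O_t$, and let $\psi$ be the parabola with $\psi''=-2$ that agrees with $\Psi(t,\cdot)$ at the endpoints of $U$. We have $-\D^2(\psi-\Psi)=2+\D^2\Psi\ge0$, and the \textsc{Green} function of $-\D^2$ on $U$ is at most $|U|/4$. Hence
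\[
0\le\psi-\Psi(t,\cdot)\le\tfrac12|J|\,\delta(t)\le\tfrac12D_k\,\delta(t)\,\Psi(t,\cdot)\qquad\text{on }\overline U.
\]
Since $\psi\ge\Psi(t,\cdot)$, the parabola inherits the constraint \eqref{4.1}. Proposition \ref{prop4.4} with $\kappa=1$ gives $\Lambda(U,\psi)\ge\lambda_*$, and so
\[
\Lambda\big(U,\Psi(t,\cdot)\big)\ge\lambda_*\big(1+\tfrac12D_k\delta(t)\big)^{-2}\ge\lambda_*\big(1-D_k\delta(t)\big)^+.
\]
Proposition \ref{prop4.3} and \eqref{5.1} now yield
\begin{equation}
\label{5.2}
\P_\mu(\tau^*>t)\le K_k\,e^{-\lambda_*t},\qquad K_k:=4k\,e^{\lambda_*(1+D_k^2)}.
\end{equation}
This bound is trivial when $t\le1$ or $\tau^*=0$, so it holds for all $t$ and all $k$-tame priors.

For a general $\mu$, fix $k$ so large that $q_ke^{8\lambda_*}\le1/2$. Let $\sigma$ be the first time $8n$, $n\ge1$, at which the posterior is $k$-tame about $(Y(8n)-Y(8n-8))/8$. By \eqref{3.5} we have $\P_\mu(\sigma>8n)\le q_k^n$, so $\E_\mu e^{\lambda_*\sigma}\le2e^{8\lambda_*}$. By (b), whether one stops depends only on the current posterior. Thus, given $\F(\sigma)$ and on $\{\tau^*>\sigma\}$, the time $\tau^*-\sigma$ is the smallest optimal stopping time for a $k$-tame prior. It follows that
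\[
\P_\mu\big(\tau^*>t\,\big|\,\F(\sigma)\big)\le K_k\,e^{-\lambda_*(t-\sigma)},
\]
the cases $\sigma\ge t$ and $\tau^*\le\sigma<t$ being trivial. Taking expectations proves (ii) with $K=2e^{8\lambda_*}K_k$.
\end{proof}

\begin{remark}
{\rm The constant produced by this proof is very large, with $\log K$ of order $10^7$, and we have not tried to optimize it. One cannot take $K=1$. For a \textsc{Gauss} prior with variance $v$ we have $\tau^*=(1-1/v)^+$ by \cite[\S6.1]{EK}, which forces $K\ge e^{\lambda_*}$.}
\end{remark}

\subsection{The Price of a Deadline}

One may hope to finish much sooner by giving up exact optimality. The next result shows that the same constant $\lambda_*$ governs this trade-off.

\begin{theorem}
\label{thm2}
For the criterion \eqref{1.2} with a superquadratic cost of control, there is an absolute constant $K'$ such that
\[
\frac{\sqrt c}{K'}\,e^{-\lambda_*\sqrt c\,T}\le R_T(\mu_*)-R(\mu_*)\le\sup_{\mu\in\M}\big(R_T(\mu)-R(\mu)\big)\le K'\sqrt c\,e^{-\lambda_*\sqrt c\,T},\qquad T\ge c^{-1/2}.
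\]
\end{theorem}

\begin{proof}
For the upper bound, use the pair $(\tau^*\wedge T,1)$. By \eqref{3.2}, its excess cost is at most
\[
\E_\mu\big[(X-\widehat X(T))^2\,;\ \tau^*>T-1\big]\le\P_\mu(\tau^*>T-1)\le Ke^{-\lambda_*(T-1)}.
\]

For the lower bound, take the prior $\mu_*$ and any pair with $\tau\le T$. Let $Q(\cdot)$ and $\rho\le T$ be as in (d). Let $\rho^*$ be the exit time of $Q(\cdot)$ from $(-a,a)$, which has the law of $\tau^*$, and put $\sigma:=\rho\wedge\rho^*$. By (c) and the \textsc{It\^o} formula, $(\psi-w)(Q(s))+s$ is a submartingale with initial value $R(\mu_*)$. The excess cost of the pair is therefore at least $\E\,w(Q(\rho))$. This is at least $\E\,w(Q(\sigma))$, because $w\ge0$ and $w(\pm a)=0$.

The function $w$ is positive on $(-a,a)$, and its one-sided second derivatives at $\pm a$ equal $2(\psi^{-2}(a)-1)>0$. Hence $w\ge\eta\,\phi^2$ on $[-a,a]$ for an absolute constant $\eta>0$. Optional sampling and the \textsc{Cauchy--Schwarz} inequality give
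\[
1=\Big(\E\big[e^{\lambda_*\sigma}\phi(Q(\sigma))\big]\Big)^2\le\E\big[e^{2\lambda_*(\rho^*\wedge T)}\big]\cdot\E\big[\phi^2(Q(\sigma))\big].
\]
By Theorem \ref{thm1}(ii), the first factor is at most $1+\int_0^T2\lambda_*Ke^{\lambda_*s}\,\ud s\le2Ke^{\lambda_*T}$. So the excess cost is at least $\eta\,e^{-\lambda_*T}/(2K)$.
\end{proof}

In particular, the shortest deadline which costs at most $\eps\sqrt c$ for every prior is
\[
T=\frac{\log(1/\eps)+O(1)}{\lambda_*\sqrt c}\qquad\text{as }\eps\downarrow0.
\]

\subsection{The Exponent of a Given Prior}

Suppose that $m\in\CC_0$. Call a gap {\it accessible} if its half-width exceeds 1 and its midpoint lies in $J$. A core is an interval contained in $\CC_0$, so a gap of half-width greater than 1 is accessible exactly when its core meets $J$. Let $\lambda_\mu$ be the infimum of $\lambda(\beta)$ over the half-widths $\beta$ of the accessible gaps, with $\inf\emptyset=\infty$.

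\begin{theorem}
\label{thm3}
Let $c=1$, and let $\mu\in\M$ satisfy $m\in\CC_0$. Then
\begin{equation}
\label{5.3}
\varliminf_{t\to\infty}\frac1t\log\P_\mu(\tau^*>t)\ge-\lambda_\mu.
\end{equation}
If also $\int e^{2b^2}\mu(\ud b)<\infty$, for instance if $\mu$ has compact support, then
\[
\lim_{t\to\infty}\frac1t\log\P_\mu(\tau^*>t)=-\lambda_\mu.
\]
\end{theorem}

\begin{proof}
Fix $\kappa\in(1/2,1)$. Consider an accessible gap with midpoint $z$ and half-width $\beta$. By Proposition \ref{prop3.2}, there is $t_0>0$ such that $\Psi(t,\cdot)\le\Psi_\infty/\kappa$ on its core for $t\ge t_0$. The set $\{w>0\}$ is relatively open in $[0,\infty)\times\I$, and contains $\{0\}\times J$ and $[0,\infty)\times\{z\}$. It thus contains the graph of a continuous path from $(0,m)$ to $(t_0,z)$. The law of $Y(\cdot)$ on $[0,t_0]$ is equivalent to $\W$, so with positive probability $\tau^*>t_0$ and $\widehat X(t_0)$ lies in the core. By \eqref{4.5}, from time $t_0$ until the core is left, $e^{\lambda(\beta)t/\kappa^2}\phi(\widehat X(t))$ is a submartingale. No stopping occurs in the core, so $\P_\mu(\tau^*>t)$ is at least a positive multiple of $e^{-\lambda(\beta)t/\kappa^2}$. Letting $\kappa\uparrow1$ proves \eqref{5.3}.

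Under the additional hypothesis, $\mu$ is $k$-tame for some $k$. By \eqref{4.2} and Proposition \ref{prop3.2}, for all large $t$ we have $\Psi_\infty\ge\kappa^2\Psi(t,\cdot)$ on the closure of $O_t$. Every component $U$ of $O_t$ then has its closure inside a gap, of half-width $\beta$ say, and $\kappa^4\int_U\Psi_\infty^{-2}\,\ud x\le|U|$ by \eqref{4.1}. In particular $U$ contains a point at which $\Psi_\infty\ge\kappa^2$. Proposition \ref{prop4.4} gives $\beta>\kappa$ and
\[
\Lambda\big(U,\Psi(t,\cdot)\big)\ge\Lambda(U,\Psi_\infty)\ge\kappa^2\lambda(\beta/\kappa).
\]
Only finitely many gaps of half-width greater than $1/2$ meet the bounded interval $J$. For those with $\beta\le1$, the right-hand side tends to infinity as $\kappa\uparrow1$. For those with $\beta>1$ we have $\psi(a)<1$. So if $\kappa$ is close enough to 1, the point just found lies in the core, and the gap is accessible. Apply Proposition \ref{prop4.3}, with $\gamma(\cdot)$ equal to zero up to a large time and constant afterwards, and let $\kappa\uparrow1$.
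\end{proof}

\subsection{A Two-Point Principle for the Criteria of Subsection \ref{sec2.2}}

For a general loss we do not have the inequality \eqref{3.4}, and we argue by compactness instead. Fix a loss $\ell$, and assume that for some $K_0,\lambda_0\in(0,\infty)$,
\begin{equation}
\label{5.4}
\P_\nu(\tau>t)\le K_0\,e^{-\lambda_0t},\qquad t\ge0,
\end{equation}
whenever $\nu$ is carried by at most two points and $\tau$ is optimal for $\nu$.

For $\eta\in(0,1)$, an {\it $\eta$-triple} consists of three distinct, pairwise non-adjacent cells $[i\eta,(i+1)\eta)$, $i\in\mathbb Z$. A measure {\it charges} the triple if it gives mass at least $\eta^2$ to each of its cells.

\begin{proposition}
\label{prop5.5}
Assume \eqref{5.4}, and let $k\ge1$ and $S>0$. There is $\eta\in(0,1)$ with the following property. If $\nu$ is $k$-tame about some point and charges no $\eta$-triple, then $\P_\nu(\tau>S)\le2K_0e^{-\lambda_0S}$ for every $\tau$ that is optimal for $\nu$.
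\end{proposition}

\begin{proof}
Otherwise there are counterexamples $(\nu^n,\tau_n)$ with $\eta_n\to0$. Translate each prior, together with its cells, so that it is tame about 0. Along a subsequence, $\nu^n\to\nu$ in $\M$.

Suppose that $\nu$ had three support points. Then three bounded open intervals, at positive distances from each other, would have $\nu^n$-mass bounded away from zero. Each of them meets $O(1/\eta_n)$ cells, so $\nu^n$ would charge an $\eta_n$-triple for large $n$. Hence $\nu$ is carried by at most two points.

By Proposition \ref{prop3.1} and \eqref{3.3}, if $S_n\to\infty$ slowly enough, the times $\sigma_n:=\tau_n\wedge S_n$ satisfy $C_\nu(\sigma_n)\to R^\ell(\nu)$. Take $Z(\cdot)$ and $B(\cdot)$ as in (e) for the prior $\nu$, and let $\overline\tau:=\inf\{t:B(t)>0\}$. Then
\[
\E_\nu B(\sigma_n)=\E_\nu Z(\sigma_n)-R^\ell(\nu)\le C_\nu(\sigma_n)-R^\ell(\nu)\longrightarrow0.
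\]
On the event $\{\sigma_n>S>\overline\tau\}$ we have $B(\sigma_n)\ge B(S)>0$, so the probability of this event tends to zero. Since $\overline\tau$ is optimal, \eqref{5.4} gives
\[
\varlimsup_{n\to\infty}\P_\nu(\tau_n>S)\le\P_\nu(\overline\tau\ge S)\le K_0e^{-\lambda_0S}.
\]
As $\P_{\nu^n}\to\P_\nu$ in total variation on $\F(S)$, this contradicts the choice of $(\nu^n,\tau_n)$.
\end{proof}

\begin{theorem}
\label{thm4}
Let $\ell$ be a loss as in subsection \ref{sec2.2}, and suppose that \eqref{5.4} holds for priors carried by at most two points. Then for every $\lambda'<\lambda_0$ there is a constant $K_1$ such that
\[
\P_\mu(\tau>t)\le K_1\,e^{-\lambda't},\qquad t\ge0,
\]
for every $\mu\in\M$ and every stopping time $\tau$ that minimizes $C_\mu(\cdot)$.
\end{theorem}

\begin{proof}
Take a positive $\lambda''\in(\lambda',\lambda_0)$. Choose $S$ so large that, with $T:=S+8$,
\[
p:=3K_0e^{-\lambda_0S}\le\tfrac12e^{-\lambda''T}.
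\]
Then choose $k$ with $q_k\le p/3$, and $\eta$ as in Proposition \ref{prop5.5}. None of these choices depends on $\mu$.

For $j\ge0$, let $\nu_j$ be the posterior at time $jT+8$, and put $z_j:=(Y(jT+8)-Y(jT))/8$. Call $j$ {\it exceptional} if $\nu_j$ is $k$-tame about $z_j$ and charges an $\eta$-triple. Let $E_j\in\F((j+1)T)$ be the event that $j$ is not exceptional and $\tau>(j+1)T$. By \eqref{3.5}, (e) and Proposition \ref{prop5.5},
\begin{equation}
\label{5.5}
\P_\mu\big(E_j\,\big|\,\F(jT)\big)\le q_k+2K_0e^{-\lambda_0S}\le p.
\end{equation}

We now count the exceptional indices. Suppose that $\nu_i$ and $\nu_j$, with $i<j$, charge the same triple. The function $\log(\ud\nu_j/\ud\nu_i)$ is a quadratic polynomial with leading coefficient $-(j-i)T/2$. By the mean value theorem for integrals, its absolute value is at most $2\log(1/\eta)$ at some point of each of the three closed cells. These points are at least $\eta$ apart, and the second divided difference gives
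\[
(j-i)\,T\le12\,\eta^{-2}\log(1/\eta).
\]
So each triple is charged by a bounded number of the $\nu_j$. Moreover, if $\nu_j$ is $k$-tame about $z_j$, then every cell of $\nu_j$-mass at least $\eta^2$ lies within distance $(k^2+\log(1/\eta))^{1/2}$ of $z_j$. Consequently, on the event
\[
\Omega_n:=\Big\{\max_{j<n}|z_j-X|\le\sqrt{\lambda_0Tn}\Big\}
\]
there are at most $M\sqrt n$ exceptional indices $j<n$, where $M$ does not depend on $\mu$ or $n$.

Each $z_j-X$ is centered Gaussian with variance $1/8$, so $\P_\mu(\Omega_n^c)\le2n\,e^{-4\lambda_0Tn}$. On $\Omega_n\cap\{\tau>nT\}$, at least $n-M\sqrt n$ of the events $E_0,\dots,E_{n-1}$ occur. Summing over the possible sets of indices and using \eqref{5.5}, we obtain
\[
\P_\mu(\tau>nT)\le2n\,e^{-4\lambda_0Tn}+2^np^{\,n-M\sqrt n}\le2n\,e^{-4\lambda_0Tn}+p^{-M\sqrt n}\,e^{-\lambda''Tn}.
\]
Since $\lambda''>\lambda'$, the theorem follows.
\end{proof}

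\section{Examples}
\label{sec6}

\subsection{The One-Sided Criterion}

For the loss $\ell(z)=z^+$, the two-point problem reduces to (c), and Theorem \ref{thm4} gives an explicit answer.

\begin{theorem}
\label{thm5}
For the criterion $\E[(X-\widehat X(\tau))^++c\,\tau]$ with observation at full rate,
\[
\lim_{t\to\infty}\frac1t\log\,\sup_{\mu,\tau}\P_\mu(\tau>t)=-\lambda_+\,c^{2/3},\qquad
\lambda_+:=\min_{\vartheta>0}\frac{\Gamma^{2/3}(\vartheta)}2\Big(1+\frac{\pi^2}{4\vartheta^2}\Big)\approx3.783.
\]
The supremum runs over all $\mu\in\M$ and all $\tau$ optimal for $\mu$. The exponent is attained by a symmetric two-point prior.
\end{theorem}

\begin{proof}
Measuring $X$ in units of $c^{1/3}$ and time in units of $c^{-2/3}$, we may take $c=1$. For a prior carried by $\{\pm\beta\}$, the posterior expected loss is $\psi(\widehat X)/(2\beta)$. The problem is thus the least-squares problem with cost $2\beta$ per unit of time. By (c), \eqref{4.4} and scaling, its smallest optimal stopping time $\tau^*$ is the exit time from $(-a,a)$. Here $a=0$ if $\beta^3\le2$, and otherwise
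\[
a=\beta\tanh\vartheta,\qquad\Gamma(\vartheta)=\beta^3.
\]
The process $B(\cdot)$ of (e) grows at the positive rate $1-\psi^2(\widehat X)/(2\beta)$ while $|\widehat X|>a$. It is therefore positive immediately after $\tau^*$, and $\tau^*$ is the only optimal stopping time.

Let $\beta^3>2$ and put $L:=\frac12\beta^2(1+\pi^2/(4\vartheta^2))$. The minimum of $L$ over $\beta$ is $\lambda_+$. For the symmetric prior, the proof of Theorem \ref{thm1}(i) gives $\P(\tau^*>t)\ge e^{-Lt}$, which proves the lower bound.

For a prior on $\{\pm\beta\}$ with mean $\beta\tanh\theta_0$, we have $F(t,y)=e^{-\beta^2t/2}\cosh(\theta_0+\beta y)/\cosh\theta_0$. Under $\W$, the process $\theta_0+\beta Y(\cdot)$ stays in $(-\vartheta,\vartheta)$ until time $t$ with probability at most $\frac4\pi e^{-\pi^2\beta^2t/(8\vartheta^2)}$. Using $\cosh^2\vartheta\le\beta^3$ and $L\ge\max(\beta^2/2,\lambda_+)$, we get for $t\ge1$
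\[
\P(\tau^*>t)\le\frac4\pi\,(\cosh\vartheta)\,e^{-Lt}\le\frac4\pi\,\beta^{3/2}e^{-\beta^2/2}\,e^{-\lambda_+(t-1)}.
\]
The factor $\beta^{3/2}e^{-\beta^2/2}$ is bounded. So \eqref{5.4} holds with $\lambda_0=\lambda_+$, and Theorem \ref{thm4} gives the upper bound.
\end{proof}

\subsection{A Slow Prior without Gaps}

We return to least-squares, with $c=1$. The next example shows that the tail condition in the second part of Theorem \ref{thm3} cannot be dropped. It shows also that assuming full support does not improve the exponent in Theorem \ref{thm1}, even if $K$ is allowed to depend on the prior.

\begin{proposition}
There is a prior $\mu\in\M$ with support $\R$, for which
\[
\varlimsup_{t\to\infty}\frac1t\log\P_\mu(\tau^*>t)=-\lambda_*.
\]
\end{proposition}

\begin{proof}
We first note that $\nu\mapsto\P_\nu(\tau^*>t)$ is lower semicontinuous under convergence in $\M$. Indeed, by Proposition \ref{prop3.1}, the gains $H_\nu(s,y)-R(\nu_{s,y})$ converge locally uniformly in $(s,y)$. The event $\{\tau^*>t\}$ says that the gain has a positive minimum along the path $Y(\cdot)$ on $[0,t]$. So the claim follows from (a) and the \textsc{Fatou} lemma.

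We identify finite measures with their normalizations. Let $\mu^0$ give mass $e^{-\alpha b^2}$ to each $b\in2\beta_*\mathbb Z$. By comparison with \textsc{Riemann} sums, the variance of the discrete Gaussian law $\mu^0_{0,y}$ tends to infinity as $\alpha\downarrow0$, uniformly in $y$. Fix $\alpha$ so that this variance always exceeds 2.

Enumerate the gaps of $\mu^0$. Obtain $\mu^n$ from $\mu^{n-1}$ by spreading a mass $p_n>0$ uniformly over the $n$th gap, where $p_n$ is at most half the $\mu^0$-mass of either endpoint. Then $\int f\,\ud\mu^n\le2\int f\,\ud\mu^0$ for every convex $f\ge0$ and every $n\le\infty$. The choice $f(b)=e^{\alpha b^2/2}$ gives a uniform exponential moment. The choice $f(b)=e^{by}$ gives $\mu^n_{0,y}\ge\frac12\mu^0_{0,y}$, so $\mu^n_{0,y}$ has variance greater than 1. By (b), we have $\CC_0=\R$ for each $\mu^n$.

For finite $n$, the prior $\mu^n$ therefore has an accessible gap of half-width $\beta_*$. By \eqref{5.3}, there is $t_n\ge n$ with
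\[
\P_{\mu^n}(\tau^*>t_n)>e^{-(\lambda_*+1/n)\,t_n}.
\]
By lower semicontinuity, the same inequality holds for $\mu^\infty$ whenever $\sum_{j>n}p_j$ is below a positive threshold determined by $p_1,\dots,p_n$. Choose the masses inductively so as to meet all these thresholds. Then $\mu:=\mu^\infty$ has support $\R$, and the upper limit is at least $-\lambda_*$. Theorem \ref{thm1}(ii) gives the reverse inequality.
\end{proof}

\end{document}
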